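# On the optimality of fixed lag sets for estimating integrated covariance functions under fourth-order conditions

Claude

*Autonomous unpublished manuscript*

Running Title: Optimality of fixed lag sets

Pantle, Schmidt and Spodarev gave two sets of fourth-order conditions under which the integrated covariance function of a stationary random field can be estimated consistently. We impose either set, with a sufficiently large fixed constant, on real-valued fields observed in a cube. Risk is the maximal root mean-square error under a radial bound on the tail of the covariance function. We show that every estimator is dominated, up to a constant factor and for all tail bounds at once, by an edge-corrected lag-window estimator with a non-random lag set. Under the first set of conditions, their bandwidth restriction is necessary for uniform consistency, and the minimax rate is slower than the classical one. With finitely many further cumulant conditions, keeping the parametric rate at short correlation range still costs a power of the window volume under polynomial tail bounds, and we find the exponent. For pixel images, any estimator with the parametric mean-square rate on each ergodic, four-wise independent field of fair bits is inconsistent for some Boolean model with bounded convex grains.

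Keywords: adaptive estimation; bandwidth; Boolean model; cumulants; limited independence; minimax lower bound; stationary random field.

## 1 Introduction

Let a stationary random field $Y$ on $\mathbb R^d$ be observed in the cube $W_n=[0,n]^d$ of volume $N=n^d$. Error bounds for its mean, such as the volume fraction of a porous material, depend on

$$\sigma^2(Y)=\int_{\mathbb R^d}\mathrm{Cov}(Y(o),Y(x))\,dx .$$

Pantle *et al.* (2010) estimate this quantity by integrating an empirical covariance function over a lag set $U_n$. They prove mean-square consistency under two integrability conditions on mixed moments, provided that $|U_n|^2/|W_n|\to0$. A second estimator, based on subwindows, is consistent if the fourth cumulant is integrable. Two questions arise. Is the square in the restriction on $U_n$ an artefact of the method? Can another procedure, for instance one that selects the lag set or the subwindows from the data, do better under the same conditions? For maximal mean-square errors, and up to constant factors, we answer both in the negative.

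The mean-square theory of lag-window estimators goes back to Parzen (1957). For random fields, see Prause and Steland (2018) and Baumhakel *et al.* (2026). Data-driven tuning is studied by Andrews (1991), Politis (2003), Nordman and Lahiri (2004) and Lehner (2026), among others. The lower bounds known to us are of two kinds. Without quantitative restrictions on the dependence, the problem is ill-posed (Pötscher, 2002; Müller, 2007). For Gaussian time series, the usual nonparametric rates are optimal (Samarov, 1977). In Gaussian models, adapting to unknown smoothness at a point typically costs only a logarithm (Lepski, 1990; Brown and Low, 1996). Fourth-order conditions lead to a different picture.

Section 2 defines the classes of fields, whose defining constant is assumed large enough, and gives upper bounds for fixed spherical lag sets. Section 3 constructs random sets that are uncorrelated beyond distance one but imitate, with a prescribed probability, a correlated random set in the whole window. The main result is Theorem 1 in Section 4. It assigns to every estimator one non-random radius whose lag-window estimator is as good, up to a constant, under every radial tail bound. For covariance tails of order $t^{-s}$, the minimax rate under the mixed moment conditions is $N^{-s/(2s+2d)}$, compared with $N^{-s/(2s+d)}$ under the cumulant condition. In neither case can one estimator be rate optimal for two values of $s$. Section 5 treats cumulant conditions of higher order and other losses. Section 6 shows that, for pixel data, the loss occurs at Boolean models with convex grains, and derives an impossibility result that involves no uniformity.

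## 2 Preliminaries

This section fixes the setting and records the upper bounds, which follow by standard calculations.

### 2.1 Basic notations

Fix $d\ge2$ and an even integer $q\ge2$, and put $k=2q$. Let $n\ge2$, and write $B_r$ for the closed ball of radius $r$ about the origin $o$. All fields are real-valued, measurable and strictly stationary, with finite fourth moments. Put $\mu=\mathbb EY(o)$, $\bar Y=Y-\mu$ and $\mathrm{Cov}(x)=\mathbb E\bar Y(o)\bar Y(x)$. The joint cumulant of $Y(x_1),\dots,Y(x_j)$ is denoted by $c^{(j)}(x_1,\dots,x_j)$. A field is *finitely dependent* if its restrictions to any two sets further apart than some fixed range are independent.

For a constant $\kappa$, let $\mathcal A$ be the class of fields with $|\mu|\le\kappa$, $\int|\mathrm{Cov}(x)|\,dx\le\kappa$,

$$\sup_{x_1,x_2}\int_{\mathbb R^d}\big|\mathrm{Cov}\big(Y(o)Y(x_1),Y(y)Y(y+x_2)\big)\big|\,dy\le\kappa \tag{1}$$

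and

$$\sup_{x_1,x_2}\int_{\mathbb R^d}\big|\mathbb E\,\bar Y(o)\bar Y(y)Y(x_1)Y(x_2)\big|\,dy\le\kappa. \tag{2}$$

These are the hypotheses of Theorem 1 of Pantle *et al.* (2010), in the form that their Theorem 2 verifies for Boolean models. Whenever $\mathcal A$ is considered, we take $q=2$.

Let $\mathcal B_k$ be the class of fields with $\mathbb E|Y(o)|^k<\infty$ and

$$\int|c^{(j)}(o,x_2,\dots,x_j)|\,dx_2\cdots dx_j\le\kappa,\qquad j=2,\dots,k. \tag{3}$$

For $k=4$, the cases $j=2,4$ are the hypotheses of their Theorem 3.

Let $\mathcal C$ stand for $\mathcal A$ or $\mathcal B_k$. A *tail bound* is a nonincreasing function $\beta:[1,\infty)\to[0,1]$, for example $\beta_s(t)=t^{-s}$ with $s>0$. The class $\mathcal C(\beta)$ consists of the fields in $\mathcal C$ with

$$\int_{|x|>t}|\mathrm{Cov}(x)|\,dx\le\beta(t),\qquad t\ge1 .$$

In particular, $\mathcal C(0)\subseteq\mathcal C(\beta)$ for every $\beta$. An *estimator* $T$ is any measurable function of the restriction of $Y$ to $W_n$. Its risk on a class $\mathcal F$ is

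$$R_p(T,\mathcal F)=\sup_{Y\in\mathcal F}\|T(Y)-\sigma^2(Y)\|_p,\qquad p\ge1,$$

where $\|\cdot\|_p$ is the $L^p$ norm.

Positive constants $c,K$ may change from line to line. They depend only on $d,q,\kappa$, and on $p,s$ where these occur. In Sections 3 and 6 they do not depend on $\kappa$. **Throughout, we assume $\kappa\ge\kappa_0(d,q)$**, where $\kappa_0$ is large enough for the examples in those sections to satisfy the required bounds.

A joint cumulant vanishes if its arguments split into two independent groups. We also use two classical formulae.

* *Products* (Leonov and Shiryaev, 1959). The joint cumulant of $j$ products of variables $V_i$ equals $\sum_\pi\prod_{\alpha\in\pi}\mathrm{cum}(V_i:i\in\alpha)$. Here $\pi$ runs through the partitions of all factors whose blocks connect the $j$ products. For $j=1$ this is the moment–cumulant formula.
* *Conditioning* (Brillinger, 1969). For any random element $M$, the cumulant $\mathrm{cum}(V_1,\dots,V_j)$ equals $\sum_\pi\mathrm{cum}(F_\alpha:\alpha\in\pi)$. Here $F_\alpha=\mathrm{cum}(V_i:i\in\alpha\mid M)$, and $\pi$ runs through all partitions of $\{1,\dots,j\}$.

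### 2.2 Estimating with a fixed lag set

Let $\widehat\mu_n$ be the average of $Y$ over $W_n$, and put $W_{n,x}=W_n\cap(W_n-x)$. For $1\le r\le n/2$ define

$$\widehat\sigma^2_{n,r}=\int_{B_r}\widehat{\mathrm{Cov}}_n(x)\,dx,\qquad 
\widehat{\mathrm{Cov}}_n(x)=\frac1{|W_{n,x}|}\int_{W_{n,x}}(Y(y)-\widehat\mu_n)(Y(y+x)-\widehat\mu_n)\,dy .$$

This differs in two ways from the estimator of Pantle *et al.* (2010) with uniform weights. Both factors are centred, and the weight $|W_{n,x}|/|W_n|$ is omitted to avoid the edge bias described by Guyon (1982).

Write $\sigma_r^2=\int_{B_r}\mathrm{Cov}(x)\,dx$ and

$$\tau(r)=(r^D/N)^{1/2},\qquad\text{where } D=2d \text{ for }\mathcal A\ \text{ and }\ D=d\text{ for }\mathcal B_k .$$

**Lemma 1.** *For $Y\in\mathcal C$ and $1\le r\le n/2$, we have $\|\widehat\sigma^2_{n,r}-\sigma_r^2\|_q\le K\tau(r)$.*

*Proof.* For a box $A$, let $m(A)$ be the average of $\bar Y$ over $A$, and put $\Gamma(A,x)=\int_{A\cap(A-x)}\bar Y(y)\bar Y(y+x)\,dy$. Then

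$$\widehat{\mathrm{Cov}}_n(x)=\frac{\Gamma(W_n,x)}{|W_{n,x}|}-m(W_n)\big[m(W_{n,x})+m(W_{n,x}+x)-m(W_n)\big]. \tag{4}$$

The first term has mean $\mathrm{Cov}(x)$. All boxes in (4) have volume at least $2^{-d}N\ge1$.

Let $Y\in\mathcal A$. Expanding the product $\bar Y(y)\bar Y(y+x)$ and using (1) gives $\mathrm{Var}\,\Gamma(A,x)\le K|A|$. Moreover,

$$m(A)^2=|A|^{-2}\int_{A-A}\Gamma(A,x)\,dx,\qquad \mathbb E\,m(A)^2\le\kappa/|A|,$$

where the difference set $A-A$ has volume $2^d|A|$. By Minkowski's inequality, $\|m(A)\|_4^2\le K|A|^{-1/2}$. Hence (4) has $L^2$ error at most $KN^{-1/2}$. Integration over $B_r$ proves the claim for $\mathcal A$.

Let $Y\in\mathcal B_k$. For $2\le j\le k$, the $j$th cumulant of $m(A)$ is at most $\kappa|A|^{1-j}$ in modulus, so $\|m(A)\|_{k}\le K|A|^{-1/2}$. The second term of (4) therefore contributes at most $Kr^d/N\le K\tau(r)$.

The integral of the first term has the form

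$$L=\iint a(y,z)\bar Y(y)\bar Y(z)\,dy\,dz,\qquad 0\le a(y,z)\le 2^dN^{-1}\mathbf 1(y\in W_n,\ |y-z|\le r).$$

For $2\le j\le q$, expand the $j$th cumulant of $L$ by the product formula. Only connecting partitions of $y_1,z_1,\dots,y_j,z_j$ without singletons contribute, and these have $b\le j$ blocks. Choose $b-1$ pairs $(y_i,z_i)$ that form a spanning tree on the blocks. Keep the constraints $|y_i-z_i|\le r$ for these pairs and the constraint $y_1\in W_n$, and discard the others.

Now integrate from the leaves towards the block containing $y_1$. That block gives a factor $\kappa N$, and every other block gives $\kappa|B_r|$. The cumulant is thus bounded by $K(r^d/N)^{j-1}\le K\tau(r)^j$. Since $q$ is even, $\|L-\mathbb EL\|_q\le K\tau(r)$ follows. □

## 3 Random fields associated with a hard-core model

Our examples are indicators of unions of disjoint balls. They use one point process at three scales: the grain size, a correlation radius $r$ and the window size.

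### 3.1 Weakly correlated marks

From a Poisson process of intensity one, delete every point that has another point within distance 2. The resulting Matérn process $\Phi^0$ has intensity $\lambda=e^{-|B_2|}$, and the unit balls about its points are disjoint. Give these balls independent fair signs. Let $Z(x)$ be the sign of the ball covering $x$, or 0 if there is none. The field $Z$ has dependence range 6, mean zero and covariance function

$$g(x)=\lambda|B_1\cap(B_1+x)|,\qquad \int g(x)\,dx=\lambda|B_1|^2\le|B_1| .$$

Put $h=1/32$, and let $\Phi$ be distributed as $h\Phi^0$. Marks $\xi_X\in\{-1,1\}$, $X\in\Phi$, define the 0–1-valued field

$$Y(x)=\sum_{X\in\Phi}\frac{1+\xi_X}{2}\,\mathbf 1(|x-X|\le h). \tag{5}$$

Let $Y_0$ be the field (5) with independent fair marks.

Now fix $r\ge1$ and $0<\delta\le1$. Put $J=\lceil r^d/\delta\rceil$ and $\theta=1/J$, so that $\delta/2\le\theta r^d\le\delta$. Take independent copies $Z_1,\dots,Z_J$ of $Z$, independent of $\Phi$, and set

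$$M(x)=\frac1J\sum_{i=1}^JZ_i(8x/r).$$

This field is centred and bounded by one. Its covariance function is $\theta g(8x/r)$, and

$$|\mathrm{cum}(M(z_1),\dots,M(z_j))|\le K\theta^{j-1}\mathbf 1\big(\mathrm{diam}\{z_1,\dots,z_j\}\le(j-1)r\big),\qquad j\le k. \tag{6}$$

Let $Y_1$ be the field (5) whose marks, given $\Phi$ and $M$, are independent with means $M(X)$.

**Lemma 2.** *The fields $Y_0$ and $Y_1$ are finitely dependent, and $\sigma^2(Y_1)-\sigma^2(Y_0)\ge c\delta$. Moreover, $Y_0\in\mathcal C(0)$, and $Y_1\in\mathcal C(\beta)$ whenever $r=1$ or $\delta\le\beta(r)$.*

*Proof.* Finite dependence is clear, and $Y_0$ has range $6h<1$. The two fields have the same mean. Their covariance functions differ by

$$\frac\theta4\,\mathbb E\sum_{X\ne X'}g\big(8(X-X')/r\big)\mathbf 1(|X|\le h,\ |X'-x|\le h),$$

which is nonnegative and vanishes for $|x|>r$. By the Mecke formula, its integral over $x$ is

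$$\frac\theta4|B_1|^2\int_{|z|>2h}g(8z/r)\,e^{-|B_2\cup(B_2+z/h)|}\,dz .$$

The exponential lies between $\lambda^2$ and 1. The shell $r/16<|z|\le r/8$ gives the lower bound $c\theta r^d\ge c\delta$. Since $|B_1|\le2^d$, the expression is at most $\theta|B_1|^3(r/8)^d\le\delta$. This proves the assertions on $\sigma^2$ and on the tails.

It remains to check (1)–(3). Put $w(x)=\mathbf 1(|x|\le1)+\theta\,\mathbf 1(|x|\le kr)$, so that $w\le2$ and $\int w\le K$. We claim that the cumulants of $Y_1$ satisfy

$$|c^{(j)}(x_1,\dots,x_j)|\le K\sum_{\mathcal T}\prod_{\{i,l\}\in\mathcal T}w(x_i-x_l),\qquad 2\le j\le k, \tag{7}$$

where $\mathcal T$ runs through the trees on $\{1,\dots,j\}$.

Apply the conditioning formula with the field $M$. Given $M$, the field $Y_1$ has range less than one. Hence $F_\alpha=0$ unless the points $x_i$, $i\in\alpha$, are connected by steps of length at most one.

A conditional moment of $Y_1$ is an average over $\Phi$ of $\prod_X(1+M(X))/2$. The product is taken over the distinct germs covering the given points, and is replaced by zero if a point is uncovered. Consequently $F_\alpha$ is an integral, against a deterministic signed measure of total variation at most $K$, of products of at most $|\alpha|$ values $M(z)$. Each such $z$ lies within distance $h$ of some $x_i$ with $i\in\alpha$.

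Expand $\mathrm{cum}(F_\alpha:\alpha\in\pi)$ by multilinearity and the product formula. By (6), a cumulant of $M$ that involves $t$ blocks of $\pi$ is at most $K\theta^{t-1}$ in modulus. It vanishes unless the corresponding points $x_i$ are within distance $kr$ of each other. The cumulants in each term connect all blocks, so the numbers $t-1$ add up to at least $|\pi|-1$.

The contribution of $\pi$ is therefore at most $K\theta^{|\pi|-1}$. It vanishes unless there is a spanning tree with edges of length at most one inside the blocks and $|\pi|-1$ edges of length at most $kr$ between them. This proves (7).

Integration of (7) gives (3). In the cumulant expansion of the covariance in (1), some block meets both $\{o,x_1\}$ and $\{y,y+x_2\}$. The integrand is thus at most

$$K\big[w(y)+w(y-x_1)+w(y+x_2)+w(y+x_2-x_1)\big].$$

In the expansion of the moment in (2), the point $y$ is never a singleton. That integrand is therefore at most $K[w(y)+w(y-x_1)+w(y-x_2)]$. Both bounds have integral at most $K$. Taking $M=0$ covers $Y_0$. □

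### 3.2 Hiding the correlations

Write $\xi_S=\prod_{X\in S}\xi_X$. Given $\Phi$, the law $P$ of the marks of $Y_1$ on a finite set $I\subset\Phi$ depends only on $I$, and $\mathbb E_P\xi_S=\mathbb E\prod_{X\in S}M(X)$. Hence its pair correlations are nonnegative. By (6),

$$|\mathbb E_P\,\xi_S|\le K\sum_\pi\prod_{\alpha\in\pi}\theta^{|\alpha|-1}\mathbf 1(\mathrm{diam}\,\alpha\le kr),\qquad 1\le|S|\le k, \tag{8}$$

where $\pi$ runs through the partitions of $S$ without singletons. Put $\ell=2(\sqrt d\,n+1)$.

**Lemma 3.** *Let $I$ lie in a ball of radius $\ell$, with distinct points at distance at least $2h$. Let $P$ be a law on $\{-1,1\}^I$ with nonnegative pair correlations that satisfies (8), where $r\ge1$ and $\theta r^d\le1$.*

*(a) For $\varepsilon=c\min\{1,(N\theta^2)^{-1}\}$ there is a law $Q\ge\varepsilon P$ with $\mathbb E_Q\xi_S=0$ for $1\le|S|\le3$ and $|\mathbb E_Q\xi_S|\le K/N$ for $|S|=4$.*

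*(b) For $\varepsilon=c\min\{1,(Nr^d\theta^2)^{-q/2}\}$ there is a law $Q\ge\varepsilon P$ with $\mathbb E_Q\xi_S=0$ for $1\le|S|\le k$.*

*In both cases $Q$ can be chosen measurably in $P$ and compatibly with relabelling of $I$.*

*Proof.* The set $I$ has at most $KN$ points, and at most $Kr^d$ of them lie in any ball of radius $kr$. Let $P_0$ be the uniform law.

(a) For a pair $e\subset I$, put $p_e=\mathbb E_P\xi_e$. By (8), there is a constant $a\in(0,1]$ such that $2a\sum_{e\ni X}p_e\le1/4$ for all $X$. Propose the pairs independently, with probabilities $2ap_e$. With probability at least $ap_e$, the pair $e$ is proposed and no other pair meeting it is proposed. Thin these isolated proposals independently, so that $e$ is kept with probability exactly $ap_e$.

The kept pairs are disjoint. Give the two points of each kept pair opposite fair signs, and give each remaining point a fair sign, all independently. The resulting law $P_-$ is symmetric, and $\mathbb E_{P_-}\xi_e=-ap_e$. For $|S|=4$, the moment $\mathbb E_{P_-}\xi_S$ is the probability that $S$ is a union of two kept pairs. This is at most $K\theta^2$.

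Let $\check P$ be the image of $P$ under $\xi\mapsto-\xi$. With $\varepsilon=\frac a4\min\{1,(N\theta^2)^{-1}\}$, put

$$Q=\varepsilon(P+\check P)+\frac{2\varepsilon}{a}P_-+\Big(1-2\varepsilon-\frac{2\varepsilon}a\Big)P_0 .$$

The odd moments of $Q$ vanish by symmetry, and its pair correlations cancel. By (8), its moments with $|S|=4$ are at most $K\varepsilon\theta^2\le K/N$ in modulus.

(b) There are at most $KNr^{d(j-1)}$ subsets of $I$ with $j\le k$ points and diameter at most $kr$. Square (8) and sum over $S$. A block of size $j\ge2$ contributes at most $KN(r^d\theta^2)^{j-1}\le KNr^d\theta^2$, and there are at most $q$ blocks. Therefore

$$\Lambda^2:=\sum_{0\le|S|\le k}(\mathbb E_P\xi_S)^2\le K\max\{1,(Nr^d\theta^2)^q\}.$$

Every polynomial $f$ of degree at most $k$ on $\{-1,1\}^I$ satisfies $\|f\|_{L^2(P_0)}\le e^k\|f\|_{L^1(P_0)}$; see O'Donnell (2014, Theorem 9.22). By Parseval's identity and the Cauchy–Schwarz inequality,

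$$|\mathbb E_Pf|\le e^k\Lambda\|f\|_{L^1(P_0)}\le\varepsilon^{-1}\|f\|_{L^1(P_0)}$$

if $c$ is small. The Hahn–Banach theorem yields a function $\varphi$ with $|\varphi|\le1/\varepsilon$ and $\mathbb E_{P_0}(\varphi f)=\mathbb E_Pf$ for all such $f$. Then $Q=\varepsilon P+(1-\varepsilon\varphi)P_0$ is a probability measure that agrees with $P_0$ on these polynomials.

Choose the admissible $\varphi$ of least $L^2(P_0)$ norm. It is unique and a semialgebraic function of $P$, which gives the last assertion for (b). The construction in (a) is explicit. □

The duality and hypercontractivity argument in (b) is that of O'Donnell and Zhao (2018, proof of Theorem 1.1). Stationary sequences with limited independence were used for another purpose by Bradley and Pruss (2009). We now pass from the finite laws $Q$ to stationary fields.

**Lemma 4.** *For $n\ge2$, $r\ge1$ and $0<\delta\le1$, there is a finitely dependent 0–1-valued field $Y_2\in\mathcal C(0)$ with $\sigma^2(Y_2)=\sigma^2(Y_0)$ such that*

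$$\mathbb EF(Y_2)\ge c\min\{1,\tau(r)/\delta\}^q\;\mathbb EF(Y_1) \tag{9}$$

*for every nonnegative measurable function $F$ of the restriction to $W_n$.*

*Proof.* Take a copy $\Phi'$ of $\ell\Phi^0$, independent of $\Phi$. Call the disjoint balls of radius $\ell$ about its points *patches*. Given $\Phi$ and $\Phi'$, mark the germs in each patch according to the law $Q$ of Lemma 3, using (a) for $\mathcal A$ and (b) for $\mathcal B_k$. Treat different patches independently, and give all other germs independent fair marks. The resulting field (5), denoted by $Y_2$, is stationary and finitely dependent.

With probability $\lambda|B_{1/2}|$, and independently of $\Phi$, a patch has its centre in $B_{\ell/2}$. It then contains $B_{\ell/2}$, and hence every germ whose ball meets $W_n$. Thus $\mathbb EF(Y_2)\ge\lambda|B_{1/2}|\,\varepsilon\,\mathbb EF(Y_1)$. Since $\theta\le\delta/r^d$, this gives (9) in both cases.

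In case (b), any $k$ marks are conditionally independent and fair. So $Y_2$ and $Y_0$ have the same $k$-dimensional distributions, and the remaining claims follow from Lemma 2.

In case (a), the three-dimensional distributions agree. For four distinct germs, the conditional mean of $\xi_S$ vanishes unless they all lie in one patch. Hence

$$\Big|\mathbb E\prod_{i=1}^4Y_2(x_i)-\mathbb E\prod_{i=1}^4Y_0(x_i)\Big|\le\frac KN\,\mathbf 1\big(\mathrm{diam}\{x_1,\dots,x_4\}\le2\ell+1\big).$$

The integrals in (1) and (2) therefore exceed those for $Y_0$ by at most $K|B_{2\ell+1}|/N\le K$. □

## 4 Optimality of fixed lag sets

Apply (9) to $F=|T-\sigma^2(Y_0)|^p$. Together with Lemma 2 and the triangle inequality, this gives constants $c_1>0$ and $K_1\ge1$ such that

$$c_1\delta\le R_p(T,\mathcal C(\beta))+K_1\max\big\{1,(\delta/\tau(r))^{q/p}\big\}\,R_p(T,\mathcal C(0)) \tag{10}$$

for every estimator $T$ and $0<\delta\le1$, provided that $r=1$ or $\delta\le\beta(r)$. When $p=q=2$, the last term grows only linearly in $\delta$. This is the reason for the next theorem.

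**Theorem 1.** *Let $\mathcal C=\mathcal A$ or $\mathcal C=\mathcal B_4$, with $\kappa\ge\kappa_0$. For every $n\ge2$ and every estimator $T$, there is a non-random radius $r\in[1,n/2]$ such that, for all tail bounds $\beta$ simultaneously,*

$$R_2(\widehat\sigma^2_{n,r},\mathcal C(\beta))\le K\big(\tau(r)+\beta(r)\big)\le K'R_2(T,\mathcal C(\beta)). \tag{11}$$

*The constants $K,K'$ depend only on $d$ and $\kappa$. The statement remains true if the risk of $T$ is taken only over the finitely dependent 0–1-valued fields in $\mathcal C(\beta)$.*

*Proof.* The first inequality holds for every $r$, by Lemma 1 and $|\sigma^2-\sigma_r^2|\le\beta(r)$.

Put $v=R_2(T,\mathcal C(0))$ and $A=2K_1/c_1$. Note that $R_2(T,\mathcal C(\beta))\ge v$ for every $\beta$. Taking $r=1$, $\beta=0$ and $\delta=\tau(1)$ in (10) shows that $\tau(1)\le Av$.

Suppose first that $Av>\tau(n/2)$. Since $\tau(n/2)\ge2^{-d}$, the number $v$ is bounded below by a positive constant. As $\tau(1)+\beta(1)\le2$, the choice $r=1$ proves (11).

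Otherwise, define $r\in[1,n/2]$ by $\tau(r)=Av$. This choice does not involve $\beta$. If $\beta(r)\le\tau(r)$, then $\tau(r)+\beta(r)\le2Av$, as required. If $\beta(r)>\tau(r)$, then (10) with $\delta=\beta(r)$ gives

$$c_1\beta(r)\le R_2(T,\mathcal C(\beta))+K_1\frac{\beta(r)}{\tau(r)}\,v=R_2(T,\mathcal C(\beta))+\frac{c_1}2\beta(r).$$

Hence $\tau(r)+\beta(r)\le2\beta(r)\le(4/c_1)R_2(T,\mathcal C(\beta))$.

The proof of (10) evaluates $T$ only at $Y_1$ and $Y_2$. The same argument therefore applies to the restricted risks. □

**Corollary 1.** *Let $\mathcal C$ and $\kappa$ be as in Theorem 1, and let $n\to\infty$.*

*(a) For $s>0$, the minimax risk $\inf_TR_2(T,\mathcal C(\beta_s))$ has exact order $N^{-s/(2s+2d)}$ for $\mathcal A$ and $N^{-s/(2s+d)}$ for $\mathcal B_4$.*

*(b) Let $U_n=B_{\varrho_n}$ with $1\le\varrho_n\le n/2$. Consider the fields in $\mathcal A$ whose covariance vanishes almost everywhere outside $U_n$. Uniformly mean-square consistent estimators for these classes exist if and only if $|U_n|^2/|W_n|\to0$.*

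*(c) If $T_n$ attains the order in (a) for some $s$, then for every $s'>0$*

$$\liminf_{n\to\infty}N^{\min(s,s')/(2s+D)}R_2(T_n,\mathcal C(\beta_{s'}))>0 .$$

*Thus $T_n$ misses the minimax rate by a power of $N$ at every $s'\ne s$.*

*Proof.* By Lemma 1 and Theorem 1, the minimax risk over $\mathcal C(\beta)$ has the order of $\inf_{1\le r\le n/2}(\tau(r)+\beta(r))$, uniformly in $\beta$. For $\beta_s$ the two terms balance at $r=N^{1/(2s+D)}=o(n)$. This proves (a).

In (b), sufficiency follows from Lemma 1. For necessity, take $\beta=\mathbf 1_{[1,\varrho_n)}$ and note that $\tau(r)+\beta(r)\ge\min\{1,\tau(\varrho_n)\}$ for all $r$.

In (c), the radii $r_n$ assigned to $T_n$ satisfy $\tau(r_n)+r_n^{-s}=O(N^{-s/(2s+D)})$. This forces $r_n$ to have exact order $N^{1/(2s+D)}$. Now apply (11) with $\beta_{s'}$. □

The rate for $\mathcal B_4$ in (a) is the classical one. Part (b) shows that the bandwidth restriction of Pantle *et al.* (2010) belongs to their assumptions and not to their estimator.

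Inequality (10) is a constrained risk inequality in the spirit of Brown and Low (1996). Polynomial costs of adaptation are known for certain pairs of parameter spaces in Gaussian white noise (Cai and Low, 2005). Theorem 1 says more, namely that no adaptation is possible beyond a constant factor. The dependence range of $Y_2$ is comparable to the window, which (1)–(3) permit. The theorem makes no claim about smaller classes defined by Gaussianity or by a uniform mixing rate.

## 5 Cumulant conditions of higher order

Some adaptation becomes possible when $p<q$, that is, with more cumulant conditions or a weaker loss. Its cost is still a power of $N$.

**Theorem 2.** *Let $q$ be even, $k=2q$, $1\le p<q$ and $\kappa\ge\kappa_0$. Put $D^*=dq/(q-p)$ and $\gamma=2p/(q-p)$.*

*(a) If $R_p(T_n,\mathcal B_k(0))=O(N^{-1/2})$, then for every $s>0$*

$$\liminf_{n\to\infty}N^{s/(2s+D^*)}R_p(T_n,\mathcal B_k(\beta_s))>0 .$$

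*(b) There are estimators $T_n$ with $R_p(T_n,\mathcal B_k(0))=O(N^{-1/2})$ such that, for every $s>0$,*

$$R_p(T_n,\mathcal B_k(\beta_s))=O\big(N^{-s/(2s+D^*)}(\log N)^{\gamma}\big).$$

*Proof.* (a) In (10), take $r=AN^{1/(2s+D^*)}$ and $\delta=r^{-s}$, with a constant $A\ge1$. Then $N^{-1/2}=o(\delta)$, and

$$\Big(\frac\delta{\tau(r)}\Big)^{q/p}N^{-1/2}=\delta\Big(\frac{\delta\sqrt N}{r^{D^*/2}}\Big)^{(q-p)/p}=\delta\,A^{-(s+D^*/2)(q-p)/p}.$$

For large $A$ and $n$, the last term of (10) is thus at most $c_1\delta/2$. This proves (a).

(b) We use soft thresholding, $\eta(z,t)=\mathrm{sign}(z)(|z|-t)_+$, as in Donoho and Johnstone (1994). Put $r_j=2^j$, and let $j_n$ be the largest index with $r_{j_n}\le n/2$. Define

$$T_n=\widehat\sigma^2_{n,1}+\sum_{j=1}^{j_n}\eta\big(\widehat\sigma^2_{n,r_j}-\widehat\sigma^2_{n,r_{j-1}},\,t_j\big),\qquad t_j=N^{-1/2}r_j^{D^*/2}j^{\gamma}.$$

Write the $j$th increment as $u_j+e_j$, where $u_j=\sigma^2_{r_j}-\sigma^2_{r_{j-1}}$. On $\mathcal B_k(\beta)$ we have $|u_j|\le\beta(r_{j-1})$, and Lemma 1 gives $\|e_j\|_q\le K\tau(r_j)$.

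If $|e|\le t$, then $\eta(u+e,t)$ lies between $0$ and $u$, and within $2t$ of $u$. Since $\eta(\cdot,t)$ is 1-Lipschitz, for all $e$ we obtain

$$|\eta(u+e,t)-u|\le\min\{|u|,2t\}+(|e|-t)_+ .$$

Furthermore, $\mathbb E(|e_j|-t_j)_+^p\le t_j^{p-q}\,\mathbb E|e_j|^q\le KN^{-p/2}j^{-2p}$. By Minkowski's inequality,

$$R_p(T_n,\mathcal B_k(\beta))\le KN^{-1/2}+\sum_{j=1}^{j_n}\min\{\beta(r_{j-1}),2t_j\}+\beta(r_{j_n}).$$

For $\beta=0$ only the first term remains. For $\beta_s$, bound $j^\gamma$ by $K(\log N)^\gamma$ and split the sum at $r_j=N^{1/(2s+D^*)}$ into two geometric series. Both have the stated order. The last term is $O(N^{-s/d})$, which is smaller. □

Note that $D^*>d$ for every finite $q$. For example, $D^*=2d$ both for mean-square error under cumulant conditions up to order eight and for mean absolute error under conditions up to order four.

## 6 Examples for the Boolean model

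The numerical study of Pantle *et al.* (2010) concerns Boolean models with bounded convex grains, sampled on a grid. In this setting a Boolean model can take the place of $Y_1$.

From now on, fields are 0–1-valued and stationary on $\mathbb Z^d$, and estimators use the pixels in $W_n\cap\mathbb Z^d$. Integrals are replaced by sums. In particular, $\sigma^2(Y)=\sum_x\mathrm{Cov}(x)$ is the asymptotic variance of the pixel average.

Let $\mathcal N_4$ be the class of finitely dependent fields in which any four pixels are independent and fair. Let $\mathcal N_3$ be the class of finitely dependent fields in which any three pixels are independent and fair, and which satisfy the lattice forms of (1) and (2). On both classes $\sigma^2=1/4$. Define $\tau(r)$ with $D=d$ for $\mathcal N_4$ and $D=2d$ for $\mathcal N_3$.

**Theorem 3.** *Let $\kappa\ge\kappa_0$. There is a constant $c=c(d)>0$ with the following property. For all $r\ge1$ and $0<\delta\le1$, there is a stationary Boolean model $\Xi$, whose typical grain takes finitely many values, each a parallelepiped of volume at most 2, such that $Y(x)=\mathbf 1(x\in\Xi)$, $x\in\mathbb Z^d$, satisfies:*

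*(a) The mean is $1/2$, the covariance is nonnegative and vanishes for $|x|>r$, and $c\delta\le\sigma^2(Y)-1/4\le\delta$.*

*(b) For $\mathcal N\in\{\mathcal N_3,\mathcal N_4\}$, every $n\ge2$ and every estimator with $R_2(T,\mathcal N)\le c\min\{\delta,\tau(r)\}$,*

$$\|T(Y)-1/4\|_2\le\tfrac12\big(\sigma^2(Y)-1/4\big).$$

*Proof.* Let $G_r$ be the set of primitive lattice vectors in $B_r$, and let $\nu$ be its cardinality. Primitive vectors have positive density for $d\ge2$, so $cr^d\le\nu\le(3r)^d$. Put $\theta=\delta/(2(3r)^d)$.

For each pair $\pm z\in G_r$, extend $z$ to a lattice basis $z,b_2,\dots,b_d$. Use the parallelepiped spanned by $2z,b_2,\dots,b_d$ as a grain, with germ intensity $\log(1+\theta)$. Almost every translate of it contains exactly two lattice points, of the form $x,x+z$. The translations giving a specified pair have volume one. Add unit cubes with germ intensity $\log2-\nu\log(1+\theta)$, which is positive because $\nu\theta\le1/2$.

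For a finite set $S\subset\mathbb Z^d$, let $E(S)$ be the set of unordered pairs in $S$ whose difference lies in $G_r$. The mean number of grains hitting $S$ is $|S|\log2-|E(S)|\log(1+\theta)$. With $\xi_x=2Y(x)-1$, it follows that

$$\mathbb E\prod_{x\in S}(1-\xi_x)=2^{|S|}\,\mathbb P(\Xi\cap S=\emptyset)=(1+\theta)^{|E(S)|}.$$

By Möbius inversion,

$$(-1)^{|S|}\,\mathbb E\,\xi_S=\sum_{F\subseteq E(S),\ F\text{ covers }S}\theta^{|F|}.$$

In particular, the mean of $Y$ is $1/2$, and $\mathrm{Cov}(x)=\frac\theta4\mathbf 1(x\in G_r)$ for $x\ne o$. This proves (a).

A connected component of $F$ with $j$ vertices has at least $j-1$ edges and diameter at most $(j-1)r$. Hence (8) holds with $k=4$, and Lemma 3 applies. Repeat the patch construction of Lemma 4 with $\mathbb Z^d$ in place of $\Phi$. Part (a) of Lemma 3 yields a field in $\mathcal N_3$, and part (b) yields a field in $\mathcal N_4$. Each satisfies (9) with $q=2$ and with $Y$ in place of $Y_1$. Therefore

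$$\|T(Y)-1/4\|_2\le K\delta\,\frac{R_2(T,\mathcal N)}{\min\{\delta,\tau(r)\}},$$

and (b) follows for small $c$. □

The model in Theorem 3 does not depend on $n$. This leads to a statement about individual fields, with no uniformity assumed.

**Corollary 2.** *Suppose that $\mathbb E(T_n(V)-1/4)^2=O(1/N)$ for each ergodic 0–1-valued field $V$ on $\mathbb Z^d$ in which any four pixels are independent and fair. The implied constant may depend on $V$. Then there is a Boolean model with uniformly bounded convex grains whose pixel field $Y$ is such that $T_n(Y)$ does not converge in probability to $\sigma^2(Y)$.*

*Proof.* We first show that $R_2(T_n,\mathcal N_4)=O(N^{-1/2})$. If not, there are $n_1<n_2<\cdots$ and $V_j\in\mathcal N_4$ with

$$n_j^d\,\mathbb E(T_{n_j}(V_j)-1/4)^2\ge4^j .$$

Let $H_j$ be the union of the patches for window size $n_j$, each retained independently with probability $2^{-j}$. Let $V_0$ have independent fair pixels, and take all these objects independent. By the Borel–Cantelli lemma, each pixel $x$ lies in finitely many $H_j$. Put $V(x)=V_j(x)$ for the largest such $j$, with $j=0$ if there is none.

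Given the sets $H_j$, any four pixels of $V$ are independent and fair. The field $V$ is a factor of a countable product of mixing fields, so it is ergodic.

We have $\mathbb P(W_{n_j}\subset H_j)\ge c2^{-j}$. For $i>j$,

$$\mathbb P(W_{n_j}\cap H_i\ne\emptyset)\le2^{-i}\lambda|B_2|\le2^{-i}.$$

Thus $V=V_j$ in $W_{n_j}$ on an event of probability at least $c2^{-j-1}$ that is independent of $V_j$. It follows that $n_j^d\,\mathbb E(T_{n_j}(V)-1/4)^2\ge c2^{j-1}$, which contradicts the hypothesis.

Now apply Theorem 3 with $\mathcal N_4$, $\delta=1$ and a sufficiently large fixed $r$. The condition in its part (b) holds for all large $n$. If $T_n(Y)$ converged in probability to $\sigma^2(Y)$, Fatou's lemma would give $\sigma^2(Y)-1/4\le\frac12(\sigma^2(Y)-1/4)$. This contradicts part (a). □
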